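# Almost All Resolved Crouzeix–Raviart Eigenvalues of the Dirichlet Laplacian Are Lower Bounds on Quasi-Uniform Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how often the Crouzeix–Raviart (CR) element can fail to approximate the Dirichlet Laplace eigenvalues from below. The domain is a bounded Lipschitz polygon or polyhedron in dimension $d=2,3$. The mesh is any shape-regular, quasi-uniform simplicial mesh, and $N_h$ is the number of unknowns. For the resolved indices $k\le c_0N_h$, we prove $\lambda_k-\bar\lambda_{k,h}\ge ch^2\lambda_k^2$ outside an exceptional set $\mathcal B_h$. This set satisfies $\sum_{k\in\mathcal B_h}k^{-(d-1)/d}\le C$ and contains no index above $CN_h^{2/3}$. Thus at most $CJ^{1-1/d}$ of the first $J\le c_0N_h$ eigenvalues fail to be lower bounds, and we show that the exponent $1-1/d$ is sharp. The constants depend only on the domain and the mesh quality. No spectral gap, eigenfunction regularity or saturation condition is assumed. Under uniform refinement of a fixed mesh the exceptional indices stay bounded, and on sufficiently fine planar meshes of congruent triangles there are none. The iterates of the augmented subspace method inherit these lower bounds once their algebraic error is small enough, which in two dimensions means below a fixed multiple of $h$.

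## 1 Introduction

Conforming finite elements approximate every Laplace eigenvalue from above, by the min-max principle. Lower bounds are harder to obtain. Computations have long indicated that the nonconforming CR element usually provides them (see the survey [3]), although no variational principle forces it to do so.

Armentano and Durán [1] proved this property for a fixed singular eigenfunction and sufficiently small $h$, assuming a lower bound for the energy error (a saturation condition). For smooth eigenfunctions their error identity contains two competing terms of the same order. Hu, Huang and Lin [9] and Luo, Lin and Xie [14] remove the competition by enriching the element. For the original element, Hu and Ma [10] expand the eigenvalue error for a fixed smooth eigenfunction, on meshes in which any two adjacent triangles form a parallelogram. All these results fix the index and let $h$ tend to zero.

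A second approach corrects the computed eigenvalue or modifies the scheme [5, 6, 13]. In two dimensions, the bound of Carstensen and Gedicke [5], in the form proved by Liu [13], reads
$$
\frac1{\bar\lambda_{k,h}}\ge\frac1{\lambda_k}-(0.1893\,h)^2. \tag{1.1}
$$
It holds on every mesh and for every index, but it leaves the sign of the error undecided. On very coarse meshes of the unit square the first CR eigenvalue is $24>2\pi^2$ [5].

Recently, Guan, Wang, Xie and Zhou [8] analysed the augmented subspace method for computing several CR eigenpairs. Their estimates assume lower bounds for eigenvalue gaps. Their experiments, on regularly refined meshes, show that the computed eigenvalues lie below the exact ones, and their analysis does not address this observation. For a method designed to compute many eigenvalues, it raises the following question: on one given mesh, how many of the eigenvalues are lower bounds?

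We answer this question on shape-regular quasi-uniform meshes in two and three dimensions. We treat the resolved range $k\le c_0N_h$, which requires only a fixed number of elements per wavelength. The results cover three aspects.

- **Arbitrary quasi-uniform meshes.** The correction in (1.1) can be given the opposite sign,
$$
\frac1{\bar\lambda_{k,h}}\ge\frac1{\lambda_k}+c_1h^2, \tag{1.2}
$$
for all resolved indices outside a set $\mathcal B_h$ with $\sum_{k\in\mathcal B_h}k^{-(d-1)/d}\le C$ and $\mathcal B_h\subset[1,CN_h^{2/3}]$ (Theorem 4.1). In the plane, this leaves $O(\sqrt J)$ exceptions among the first $J$ resolved eigenvalues. The exponent $(d-1)/d$ cannot be lowered (Theorem 5.1).
- **Structured meshes.** For the uniform refinements of any fixed mesh, (1.2) holds for all $k_0<k\le c_0N_h$, with $k_0$ independent of the refinement level. On sufficiently fine planar meshes of congruent triangles, it holds for all $k\le c_0N_h$ (Theorem 4.2).
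- **Inexact eigenpairs.** The margin in (1.2) absorbs the algebraic error of the augmented subspace method once this error is below a multiple of $hk^{1/d-1/2}$, where $k$ eigenpairs are computed (Corollary 4.2).

To our knowledge, these are the first results on the sign of the uncorrected CR error that hold uniformly in the index on unstructured meshes. The constants are not computed, and on a general mesh we do not identify the exceptional indices. The results therefore do not replace (1.1) as a certificate for an individual eigenvalue.

The proof bounds the error form from below by a positive term minus a weighted integral of $2\times2$ minors of the Hessian. The weight describes the element shapes and has no smoothness. However, the minors vanish on plane waves, so they form a null form in the sense of Klainerman and Machedon [11]. We show that on a spectral window this form is a small operator plus a Hilbert–Schmidt operator, and that the Hilbert–Schmidt norm controls the number of exceptions.

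Section 2 proves the lower estimate for the error form, and Section 3 analyses the null form. The eigenvalue bounds follow in Section 4. Section 5 gives examples showing sharpness, and the last section contains some concluding remarks.

## 2 The CR element and a lower estimate for its error

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron, not necessarily convex. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_\omega$ for the norm on a subset $\omega$. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with $L^2$-orthonormal eigenfunctions $u_k$. By Weyl's law, $\lambda_k\asymp k^{2/d}$.

A conforming simplicial mesh $\mathcal T_h$ of $\Omega$ is called a **$\sigma$-mesh** if each element has diameter at most $h$ and contains a ball of radius $\sigma h$. Unless stated otherwise, the positive constants $c$ and $C$, with or without numerical subscripts, depend only on $\Omega$ and $\sigma$.

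The CR space $V_h$ consists of the piecewise affine functions whose face means agree across interior faces and vanish on boundary faces. Its dimension is $N_h\asymp h^{-d}$. Put $a_h(v,w)=(\nabla_hv,\nabla_hw)$ and $\|v\|_{a,h}=\|\nabla_hv\|$, where $\nabla_h$ is the piecewise gradient. The discrete eigenpairs, ordered increasingly, satisfy
$$
a_h(\bar u_{k,h},v_h)=\bar\lambda_{k,h}(\bar u_{k,h},v_h)\quad\forall v_h\in V_h,\qquad a_h(\bar u_{i,h},\bar u_{j,h})=\delta_{ij}.
$$

Let $T=(-\Delta)^{-1}$, and define $T_hf\in V_h$ by $a_h(T_hf,v_h)=(f,v_h)$ for all $v_h\in V_h$. Both operators are self-adjoint on $L^2(\Omega)$. Their nonzero eigenvalues are $\mu_k=1/\lambda_k$ and $\bar\mu_{k,h}=1/\bar\lambda_{k,h}$. We study the error form
$$
\mathcal D_h(f)=((T_h-T)f,f).
$$

Let $\Pi_0$ be the $L^2$ projection onto piecewise constants, and let $x_K$ be the centroid of $K$. Define
$$
y|_K=x-x_K,\qquad Y|_K=\frac1{h^2|K|}\int_Kyy^{\mathsf T}\,dx .
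$$
Then $Y\ge cI$ and $\operatorname{tr}Y\le1$. For $f\in L^2(\Omega)$ we set
$$
u=Tf,\qquad u_h=T_h\Pi_0f,\qquad p_h=\nabla_hu_h-\tfrac1d(\Pi_0f)\,y,\qquad X(f)=\|\nabla u-p_h\| .
$$

By Marini's relation [15], $p_h$ belongs to the lowest-order Raviart–Thomas space $RT_0\subset H(\operatorname{div})$, and $\operatorname{div}p_h=-\Pi_0f$. In either dimension, its normal continuity follows by testing the equation for $u_h$ with the basis function of a face. A divergence-free field in $RT_0$ is piecewise constant, and it is orthogonal to both $\nabla u$ and $p_h$. Hence
$$
X(f)=\min\{\|\nabla u-\tau\|:\ \tau\in RT_0,\ \operatorname{div}\tau=-\Pi_0f\}. \tag{2.1}
$$
Our use of this flux for CR eigenvalue errors follows [10].

**Lemma 2.1.** *Let $f\in H^1(\Omega)$ satisfy $h\|\nabla f\|\le t\|f\|$ with $0<t\le1$. Then*
$$
\Big|\mathcal D_h(f)-X(f)^2+\frac{h^2}{d^2}\int_\Omega(\operatorname{tr}Y)f^2\Big|\le tX(f)^2+5th^2\|f\|^2 .
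$$

*Proof.* Put $g=f-\Pi_0f$. We have $\|\nabla u\|^2=(f,u)$ and $(\nabla u,p_h)=(\Pi_0f,u)$, as well as
$$
\|p_h\|^2=(\Pi_0f,u_h)+d^{-2}\|(\Pi_0f)y\|^2,\qquad (T_hf,f)=(\Pi_0f,u_h)+2(g,u_h)+(T_hg,g).
$$
Combining these identities gives
$$
\mathcal D_h(f)=X(f)^2-d^{-2}\|(\Pi_0f)y\|^2-2(g,u-u_h)+(T_hg,g).
$$
The elementwise Poincaré inequality gives $\|g\|\le t\|f\|$, and $|(g,v)|\le th\|f\|\|\nabla_hv\|$ for piecewise $H^1$ functions $v$. Therefore $0\le(T_hg,g)\le t^2h^2\|f\|^2$ and
$$
2|(g,u-u_h)|\le2th\|f\|\big(X(f)+h\|f\|\big)\le tX(f)^2+3th^2\|f\|^2 .
$$
Finally, $h^2\int(\operatorname{tr}Y)f^2-\|(\Pi_0f)y\|^2=h^2\int(\operatorname{tr}Y)g^2$ lies in $[0,t^2h^2\|f\|^2]$. ∎

In two dimensions, an element-by-element estimate of $X(f)$ leaves no positive margin. The margin comes from normal continuity, through the following lemma.

**Lemma 2.2.** *Let $d=2$, let $K$ have no vertex on $\partial\Omega$, and let $S$ be a symmetric trace-free matrix. Then*
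$$
h|S|\le C\max_F\big|n_F\cdot S(x_{K_F^+}-x_{K_F^-})\big| .
$$
*Here $F=K_F^+\cap K_F^-$ runs over the edges that contain a vertex of $K$, and $n_F$ is a unit normal to $F$.*

*Proof.* Denote the maximum by $\eta$, and identify $\mathbb R^2$ with $\mathbb C$. The form $\phi(a,b)=(\mathrm ia)\cdot Sb$ equals $\operatorname{Re}(s\,ab)$ for some $s\in\mathbb C$ with $|s|\asymp|S|$.

Fix a vertex of $K$. Let $z_j=|z_j|e^{\mathrm i\theta_j}$ be the edge vectors issuing from it, in cyclic counterclockwise order. Their number is bounded. The centroids on the two sides of the edge $z_j$ differ by $(z_{j+1}-z_{j-1})/3$. Hence the numbers $\phi_j=\phi(z_j,z_{j+1})$ satisfy $|\phi_j-\phi_{j-1}|\le3h\eta$. On the other hand,
$$
\sum_j\frac{\sin(\theta_{j+1}-\theta_j)}{|z_j||z_{j+1}|}\,z_jz_{j+1}=\frac1{2\mathrm i}\sum_j\big(e^{2\mathrm i\theta_{j+1}}-e^{2\mathrm i\theta_j}\big)=0 .
$$
The weights are positive, so zero is a weighted mean of the $\phi_j$. It follows that $|\phi_j|\le Ch\eta$ for all $j$.

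If $a,b$ are the edge vectors of $K$ at one vertex, those at a second vertex are $-a$ and $b-a$. Thus $|\phi(a,b)|+|\phi(a,a)|\le Ch\eta$. By shape regularity the left side is at least $ch^2|s|$. ∎

Let $\Sigma$ be the set of corners of $\Omega$ if $d=2$, and the union of its closed edges if $d=3$. Put
$$
\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\Sigma)>t\}.
$$
For $x\in\Omega$, the intersection of $\Omega$ with the ball $B(x,c\operatorname{dist}(x,\Sigma))$ is either the whole ball or its intersection with a half-space. In the second case we extend finite combinations of eigenfunctions to the ball by odd reflection. The extension is smooth and commutes with $\Delta$.

For a frequency $\kappa>0$, define
$$
E_\kappa=\operatorname{span}\{u_j:\lambda_j\le4\kappa^2\},\qquad\|f\|_*=\kappa\,(Tf,f)^{1/2}=\kappa\|\nabla u\| .
$$
For $f\in E_\kappa$ we have $\|f\|\le2\|f\|_*$ and $\|\nabla f\|\le2\kappa\|f\|$. Let $0<\delta\le1$. Apply interior elliptic estimates to $-\Delta\partial_iu=\partial_if$ on balls of radius $c\delta/\kappa$, after reflection if necessary. Summing over a covering with bounded overlap gives
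$$
\|D^2u\|_{\Omega_{\delta/(2\kappa)}}+\kappa^{-1}\|D^3u\|_{\Omega_{\delta/(2\kappa)}}\le C_\delta\|f\|_*,\qquad f\in E_\kappa . \tag{2.2}
$$

For symmetric matrices $M$ and $\mathsf H$, define the null form
$$
\mathcal N_M(\mathsf H)=\operatorname{tr}\big(M((\operatorname{tr}\mathsf H)\mathsf H-\mathsf H^2)\big).
$$
It vanishes when $\mathsf H$ has rank one. For $d=2$ it equals $\operatorname{tr}M\det\mathsf H$.

**Theorem 2.1.** *There are constants $\delta\in(0,1]$, $\beta\in(0,2]$ and $c_2>0$, depending only on $\Omega$ and $\sigma$, with the following property. Put*
$$
Q_\kappa(u)=\beta\int_{\Omega_{\delta/\kappa}}\mathcal N_Y(D^2u)\,dx .
$$
*If $h\kappa\le c$ and $f\in E_\kappa$, then $|Q_\kappa(Tf)|\le C\|f\|_*^2$ and*
$$
\mathcal D_h(f)\ge h^2\big(2c_2\|f\|^2-Q_\kappa(Tf)-Ch\kappa\|f\|_*^2\big). \tag{2.3}
$$

*Proof.* For the moment let $\delta\in(0,1]$ be arbitrary, and let $h\kappa\le c\delta$. Write $\mathsf H=D^2u$, and let $\mathsf H^0$ be its trace-free part. Put $e=\Pi_0(\nabla u-p_h)$.

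Consider an element $K$ that meets $\Omega_{\delta/\kappa}$. The set $\omega_K=\Omega\cap B(x_K,6h)$ lies in $\Omega_{\delta/(2\kappa)}$, and it is a ball cut by at most one half-space. Put $r_K=\|D^3u\|_{\omega_K}$. The Bramble–Hilbert lemma [4] gives a quadratic polynomial $q$ with
$$
\|D^j(u-q)\|_{\omega_K}\le Ch^{3-j}r_K,\qquad j=1,2.
$$
Write $\nabla q=b+Sx+\frac1d(\Delta q)x$ with $S$ symmetric and trace-free. On $K$,
$$
\nabla u-p_h-e=Sy+(I-\Pi_0)\nabla(u-q)+\tfrac1d(\Pi_0f+\Delta q)\,y .
$$
The last two terms have $L^2(K)$ norm at most $Ch^2r_K$. Define $A_K\ge0$ by $A_K^2=h^2\int_K\operatorname{tr}(Y(\mathsf H^0)^2)$. Since $\|Sy\|_K^2=h^2\int_K\operatorname{tr}(YS^2)$, we get
$$
A_K\le\|Sy\|_K+Ch^2r_K\le\|\nabla u-p_h-e\|_K+Ch^2r_K . \tag{2.4}
$$

If $d=2$, there is a second estimate. The field $p_h-b-\frac12(\Delta q)x$ has continuous normal components. On each triangle $K'\subset\omega_K$ it equals
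$$
Sx_{K'}-e+\Pi_0\nabla(u-q)-\tfrac12(\Pi_0f+\Delta q)\,y .
$$
The terms after $Sx_{K'}$ are bounded pointwise by $C(h^{-1}\|e\|_{\omega_K}+hr_K)$. The set $\omega_K$ contains a disc of radius $3h$, so it contains a triangle with interior vertices together with all triangles touching it. Lemma 2.2 for that triangle gives $h^2|S|\le C(\|e\|_{\omega_K}+h^2r_K)$. Hence
$$
A_K\le C\|e\|_{\omega_K}+Ch^2r_K\qquad(d=2). \tag{2.5}
$$

Let $A^2=\sum A_K^2$, the sum being over the elements that meet $\Omega_{\delta/\kappa}$. The sets $\omega_K$ have bounded overlap. Thus (2.2), (2.4) and (2.5) give $A\le C_\delta h\|f\|_*$ and
$$
X(f)^2=\|\nabla u-p_h-e\|^2+\|e\|^2\ge(1+\gamma)\big(A-C_\delta h^2\kappa\|f\|_*\big)_+^2 .
$$
Here $\gamma=0$ for $d=3$. For $d=2$, the number $\gamma\in(0,1]$ depends only on $\sigma$. Lemma 2.1 with $t=2h\kappa$ now yields
$$
h^{-2}\mathcal D_h(f)\ge(1+\gamma)\int_{\Omega_{\delta/\kappa}}\operatorname{tr}(Y(\mathsf H^0)^2)-\frac1{d^2}\int_\Omega(\operatorname{tr}Y)f^2-C_\delta h\kappa\|f\|_*^2 . \tag{2.6}
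$$

Since $\operatorname{tr}\mathsf H=-f$, expanding the square gives
$$
\operatorname{tr}(Y(\mathsf H^0)^2)=\frac{\operatorname{tr}Y}{d^2}f^2+\Big(1-\frac2d\Big)\operatorname{tr}(Y\mathsf H^2)-\frac2d\mathcal N_Y(\mathsf H).
$$
Choose $c_2=c_2(\sigma)>0$ so that $3c_2\le\gamma\operatorname{tr}Y/4$ if $d=2$, and $3c_2(\operatorname{tr}\mathsf H)^2\le\frac13\operatorname{tr}(Y\mathsf H^2)$ if $d=3$. With $\beta=2(1+\gamma)/d$, we obtain in both cases
$$
(1+\gamma)\operatorname{tr}(Y(\mathsf H^0)^2)-d^{-2}(\operatorname{tr}Y)f^2\ge3c_2f^2-\beta\mathcal N_Y(\mathsf H).
$$

Hardy's inequality $\|f/\operatorname{dist}(\cdot,\partial\Omega)\|\le C\|\nabla f\|$ shows that $\|f\|_{\Omega\setminus\Omega_{\delta/\kappa}}\le C\delta\|f\|$. Fixing $\delta$ small enough therefore turns (2.6) into (2.3). The bound for $Q_\kappa$ follows from (2.2). ∎

The number $\delta$ is fixed from now on.

## 3 The null form on a spectral window

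For $1\le w\le\kappa/2$, define
$$
W(\kappa,w)=\operatorname{span}\{u_j:|\lambda_j-\kappa^2|\le w\kappa\}\subset E_\kappa .
$$
For $u\in W(\kappa,w)$, put $f=-\Delta u$ and $\varphi=\Delta u+\kappa^2u$. Then
$$
\|\varphi\|\le w\kappa\|u\|,\qquad\|\nabla u\|\le2\kappa\|u\|,\qquad\kappa^2\|u\|\le2\|f\|,\qquad\|D^2u\|_{\Omega_{\delta/\kappa}}\le C\kappa^2\|u\| . \tag{3.1}
$$
We first show that a neighbourhood of $\Sigma$ contributes little to $Q_\kappa$. The proof uses multipliers of Rellich–Morawetz type (cf. [16]).

**Lemma 3.1.** *Let $\varepsilon>0$ be sufficiently small, let $1\le w\le\varepsilon^3\kappa$, and put $r=\varepsilon^2/w$. Then*
$$
\int_{\Omega_{\delta/\kappa}\setminus\Omega_{2r}}|\mathcal N_Y(D^2u)|\le C\sqrt\varepsilon\,\kappa^4\|u\|^2\qquad\forall u\in W(\kappa,w),
$$
*with $C$ independent of $\varepsilon$.*

*Proof.* Put $R=\varepsilon/w$, and note that $r\kappa\ge1/\varepsilon$. Let $V$ be a smooth compactly supported vector field whose flow $\Phi_t$ preserves $\Omega$. The function $u$ minimizes $\|\nabla v\|^2-2(f,v)$ over $H_0^1(\Omega)$. Insert $v=u\circ\Phi_t$, change variables in the first term, and differentiate at $t=0$. This requires only $u\in H_0^1(\Omega)$, and it gives
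$$
\int_\Omega\big(2\nabla u\cdot DV\,\nabla u-\operatorname{div}V\,|\nabla u|^2\big)=2(f,V\cdot\nabla u).
$$
Substitute $f=\kappa^2u-\varphi$, and test the equation for $u$ with $u\operatorname{div}V$. The result is
$$
2\int_\Omega\nabla u\cdot DV\,\nabla u=-(\varphi,\,u\operatorname{div}V+2V\cdot\nabla u)-(u\nabla\operatorname{div}V,\nabla u).
$$
If $|D^jV|\le C\rho^{-j}$ for $j=0,1,2$ and $\rho\kappa\ge1$, it follows that
$$
\int_\Omega\nabla u\cdot DV\,\nabla u\le C\big(w+\rho^{-2}\kappa^{-1}\big)\kappa^2\|u\|^2 . \tag{3.2}
$$

Near a vertex, placed at the origin, $\Omega$ coincides with a cone. Take $V=\chi\,x/\sqrt{R^2+|x|^2}$, where $\chi\ge0$ is a fixed cutoff supported in that neighbourhood and equal to one near the origin. Then
$$
\nabla u\cdot DV\,\nabla u\ge(cR^{-1}\mathbf 1_{\{|x|\le5R\}}-C)|\nabla u|^2.
$$
By (3.2) with $\rho=R$,
$$
\|\nabla u\|^2_{\Omega\cap B(0,5R)}\le C\varepsilon\kappa^2\|u\|^2 . \tag{3.3}
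$$

If $d=3$, choose coordinates $(x',s)$ in which a given edge is $\{x'=0,\ 0\le s\le l\}$. In the tube $\{|x'|<2cR,\ R/2<s<l-R/2\}$, the domain coincides with a wedge. Let $\chi\ge0$ be supported in this tube, equal to one on $\{|x'|\le cR,\ R\le s\le l-R\}$, and satisfy $|D^j\chi|\le CR^{-j}$. Take $V=\chi\,(x',0)/\sqrt{r^2+|x'|^2}$, and let $\nabla'$ be the gradient in $x'$. With $\omega=\Omega\cap\{|x'|\le3r,\ R\le s\le l-R\}$, we have
$$
\nabla u\cdot DV\,\nabla u\ge cr^{-1}\mathbf 1_\omega|\nabla'u|^2-CR^{-1}|\nabla u|^2 .
$$
By (3.2) with $\rho=r$,
$$
\|\nabla'u\|_\omega^2\le C\Big(rw+\frac1{r\kappa}+\frac rR\Big)\kappa^2\|u\|^2\le C\varepsilon\kappa^2\|u\|^2 . \tag{3.4}
$$

The set $\Omega\setminus\Omega_{2r}$ is covered by the vertex balls of radius $4R$ and, for $d=3$, the tubes $\{|x'|\le2r,\ 2R\le s\le l-2R\}$. Let $\omega'$ be the intersection of one of these sets with $\Omega_{\delta/\kappa}$. For a vertex ball, let $\nabla'$ mean the full gradient.

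Cover $\omega'$ by balls $B$ of radius $c\delta/\kappa$, centred in $\omega'$, whose doubles have bounded overlap, and reflect where necessary. In a tube the reflecting face contains the edge, so the reflection preserves $|\nabla'u|$. Caccioppoli's inequality for $-\Delta\partial_iu=\kappa^2\partial_iu-\partial_i\varphi$ gives
$$
\|\nabla\nabla'u\|_B^2\le C\big(\kappa^2\|\nabla'u\|_{2B}^2+\|\varphi\|_{2B}^2\big).
$$
Summing, and using (3.1), (3.3) and (3.4), we find $\|\nabla\nabla'u\|_{\omega'}^2\le C\varepsilon\kappa^4\|u\|^2$. Since $\mathcal N_Y$ vanishes on matrices of rank one, $|\mathcal N_Y(D^2u)|\le C|D^2u|\,|\nabla\nabla'u|$. The Cauchy–Schwarz inequality completes the proof. ∎

Next we estimate the null form in the whole space. For $0<b\le\kappa/2$, let $\mathsf P$ be the Fourier projection onto the shell
$$
\mathcal S=\{\xi\in\mathbb R^d:\ ||\xi|^2-\kappa^2|\le b\kappa\}.
$$
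For a bounded, compactly supported, symmetric matrix function $M$, define the self-adjoint operator $G_M$ on $L^2(\mathbb R^d)$ by
$$
(G_Mv,v)=\kappa^{-4}\int_{\mathbb R^d}\mathcal N_M(D^2\mathsf Pv)\,dx .
$$
The following lemma is a stationary analogue of the bilinear estimates in [11]. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 3.2.** *We have*
$$
\|G_M\|_{HS}^2\le Cb^2\kappa^{d-2}\int_{|\zeta|\le3\kappa}\Big(\frac{|\zeta|}\kappa\Big)^3|\widehat M(\zeta)|^2\,d\zeta .
$$

*Proof.* The polarization of $\mathsf H\mapsto(\operatorname{tr}\mathsf H)\mathsf H-\mathsf H^2$, evaluated at $\xi\xi^{\mathsf T}$ and $\eta\eta^{\mathsf T}$, equals $\frac12\Xi\Xi^{\mathsf T}$ with $\Xi=\xi\eta^{\mathsf T}-\eta\xi^{\mathsf T}$. Put $\zeta=\eta-\xi$, and split $\xi=(\xi_\parallel,\xi_\perp)$ into components parallel and perpendicular to $\zeta$. Then $|\Xi|\le C|\zeta||\xi_\perp|$. In Fourier variables, the kernel of $G_M$ is therefore bounded by
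$$
C\kappa^{-4}|\widehat M(\zeta)|\,|\zeta|^2|\xi_\perp|^2\,\mathbf 1_{\mathcal S}(\xi)\mathbf 1_{\mathcal S}(\xi+\zeta).
$$
It vanishes for $|\zeta|>3\kappa$.

Fix $\zeta\ne0$. The two shell conditions imply $\big|2|\zeta|\xi_\parallel+|\zeta|^2\big|\le2b\kappa$, so $\xi_\parallel$ lies in an interval of length $2b\kappa/|\zeta|$. For fixed $\xi_\parallel$, the number $|\xi_\perp|^2$ lies in an interval of length $2b\kappa$, and $|\xi_\perp|\le2\kappa$. In polar coordinates this gives $\int|\xi_\perp|^4\,d\xi_\perp\le Cb\kappa^{d+2}$. Hence
$$
\int|\zeta|^4|\xi_\perp|^4\,\mathbf 1_{\mathcal S}(\xi)\mathbf 1_{\mathcal S}(\xi+\zeta)\,d\xi\le Cb^2\kappa^{d+3}|\zeta|^3 .
$$
Integrating the squared kernel in $\zeta$ proves the lemma. ∎

**Theorem 3.1.** *There is $c_3>0$ such that, for $1\le w\le c_3\kappa$, there is a symmetric operator $G$ on $W(\kappa,w)$ with*
$$
Q_\kappa(Tf)\le\frac{c_2}2\|f\|^2+(Gf,f)\quad\forall f\in W(\kappa,w),\qquad\|G\|_{HS}^2\le Cw^2\kappa^{d-2}\Theta_w(\kappa). \tag{3.5}
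$$
*The function $\Theta_w\ge0$ depends on the mesh. Uniformly in $w$ and over all $\sigma$-meshes, it satisfies*
$$
\sup_{\kappa>0}\Theta_w(\kappa)\le C,\qquad\sum_{\kappa=1}^\infty\frac{\Theta_w(\kappa)}\kappa\le C . \tag{3.6}
$$

*Proof.* Let $\varepsilon$ and $r$ be as in Lemma 3.1. Take a smooth partition $\sum\chi_\alpha^2=1$ of $\mathbb R^d$, subordinate to cubes $B_\alpha$ of side $cr$ with bounded overlap, such that $|D^j\chi_\alpha|\le Cr^{-j}$. Keep only the cubes that meet $\Omega_{2r}$. Each set $\Omega\cap B_\alpha$ then lies in $\Omega_r\subset\Omega_{\delta/\kappa}$, and it is a cube cut by at most one half-space. Put $Y_\alpha=\mathbf 1_{\Omega\cap B_\alpha}Y$.

For $u=Tf$, extend $\chi_\alpha u$ by zero to the corresponding half-space and then by odd reflection. For an uncut cube, extend it by zero to $\mathbb R^d$. This gives functions $v_\alpha\in H^2(\mathbb R^d)$, depending linearly on $f$. By (3.1) and $r\kappa\ge1/\varepsilon$,
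$$
\sum_\alpha\|v_\alpha\|^2\le2\|u\|^2,\qquad\sum_\alpha\|(\Delta+\kappa^2)v_\alpha\|^2\le C\frac{\kappa^2}{r^2}\|u\|^2,
$$
$$
\sum_\alpha\|D^2v_\alpha-\chi_\alpha D^2u\|^2_{\Omega\cap B_\alpha}\le C\varepsilon^2\kappa^4\|u\|^2 .
$$

Choose $b=1/(\sqrt\varepsilon\,r)=\varepsilon^{-5/2}w$, so that $b\le\sqrt\varepsilon\,\kappa\le\kappa/2$. Outside $\mathcal S$ we have $|\xi|^2\le(2\kappa/b)\,||\xi|^2-\kappa^2|$. Consequently
$$
\sum_\alpha\|D^2(v_\alpha-\mathsf Pv_\alpha)\|^2\le C\varepsilon\kappa^4\|u\|^2 .
$$

Define $G$ by
$$
(Gf,f)=\beta\sum_\alpha\big(G_{Y_\alpha}(\kappa^2v_\alpha),\kappa^2v_\alpha\big). \tag{3.7}
$$
Lemma 3.1 bounds the difference between $Q_\kappa(u)$ and $\beta\sum_\alpha\int\mathcal N_{Y_\alpha}(\chi_\alpha D^2u)$. The estimates above allow us to replace $\chi_\alpha D^2u$ by $D^2\mathsf Pv_\alpha$ in this sum. Altogether,
$$
|Q_\kappa(Tf)-(Gf,f)|\le C\sqrt\varepsilon\,\kappa^4\|u\|^2\le4C\sqrt\varepsilon\,\|f\|^2 .
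$$
Fix $\varepsilon$ so that the last coefficient is at most $c_2/2$, and put $c_3=\varepsilon^3$.

The map $f\mapsto(\kappa^2v_\alpha)_\alpha$ has norm at most $\sqrt8$. Hence $\|G\|_{HS}^2\le C\sum_\alpha\|G_{Y_\alpha}\|_{HS}^2$, and Lemma 3.2 gives (3.5) with
$$
\Theta_w(\kappa)=\sum_\alpha\int_{|\zeta|\le3\kappa}(|\zeta|/\kappa)^3|\widehat{Y_\alpha}(\zeta)|^2\,d\zeta .
$$
The cubes depend on $w$ but not on $\kappa$, and $\sum_\alpha\|Y_\alpha\|^2\le C$. Thus (3.6) follows from Plancherel's theorem and the bound $|\zeta|^3\sum_{\kappa\ge\max(1,|\zeta|/3)}\kappa^{-4}\le C$. ∎

## 4 Lower bounds by the CR element and the augmented subspace method

To avoid gap assumptions, we compare the counting functions
$$
\nu(\mu)=\#\{j:\mu_j\ge\mu\},\qquad\nu_h(\mu)=\#\{j:\bar\mu_{j,h}\ge\mu\}.
$$
From now on, $c_1=c_2/64$.

**Lemma 4.1.** *There is a constant $L\ge c_1$, depending only on $\Omega$ and $\sigma$, with the following property. Let $h\kappa\le c$, $\frac12\kappa^{-2}\le\mu\le\kappa^{-2}$ and $1\le w\le c_3\kappa$. Suppose that*
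$$
U(\mu)=\operatorname{span}\{u_j:\mu\le\mu_j<\mu+Lh^2\}\subset W(\kappa,w).
$$
*Let $G_\mu$ be the compression of $G$ to $U(\mu)$, and let $m(\mu)$ be the number of its eigenvalues above $c_2/2$. Then*
$$
\nu_h(\mu+2c_1h^2)\ge\nu(\mu)-m(\mu),\qquad m(\mu)\le C\|G_\mu\|_{HS}^2 .
$$

*Proof.* The second inequality is immediate. Let $Z(f)$ be the quadratic form in parentheses in (2.3), so that $|Z(f)|\le C\|f\|_*^2$ on $E_\kappa$. Once $L$ is chosen below, we require $Lh^2\le\kappa^{-2}$.

On a subspace $U'\subset U(\mu)$ of codimension $m(\mu)$ we have $(Gf_0,f_0)\le\frac{c_2}2\|f_0\|^2$. Also $\|f_0\|_*^2\le2\|f_0\|^2$ on $U(\mu)$. For small $h\kappa$, (3.5) therefore gives $Z(f_0)\ge\frac{c_2}4\|f_0\|_*^2$ on $U'$.

Let $f=f_0+f_1$, with $f_0\in U'$ and $f_1\in\operatorname{span}\{u_j:\mu_j\ge\mu+Lh^2\}$. Then $f\in E_\kappa$, and Young's inequality gives
$$
Z(f)\ge\frac{c_2}8\|f_0\|_*^2-C_1\|f_1\|_*^2,
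$$
with $C_1$ independent of $L$. Moreover,
$$
((T-\mu)f,f)\ge((T-\mu)f_1,f_1)\ge\frac{Lh^2}{\mu+Lh^2}(Tf_1,f_1)\ge\frac L2h^2\|f_1\|_*^2 .
$$
Choose $L=2C_1+c_2$. Then
$$
((T_h-\mu)f,f)\ge((T-\mu)f,f)+h^2Z(f)\ge\frac{c_2}8h^2\|f\|_*^2\ge2c_1h^2\|f\|^2 .
$$
These functions $f$ form a space of dimension $\nu(\mu)-m(\mu)$. The max-min principle completes the proof. ∎

We also need the elementary fact that wide windows contain many eigenvalues.

**Lemma 4.2.** *There is $C_2\ge1$ such that, for $C_2\sqrt\lambda\le s\le\lambda$, the interval $(\lambda,\lambda+s)$ contains at least $cs\lambda^{d/2-1}$ of the eigenvalues $\lambda_j$.*

*Proof.* Fix a small $a>0$ and a real $\chi\in C_c^\infty(\Omega)$ with $\sum_{z\in a\mathbb Z^d}\chi(\cdot+z)^2=1$. Put $\lambda'=\lambda+s/2$. Let $p\ne0$ be a trigonometric polynomial with frequencies in
$$
\{\xi\in(2\pi/a)\mathbb Z^d:\ ||\xi|^2-\lambda'|\le s/4\}.
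$$
Multiplication by $\chi$ is an isometry from $L^2$ of the period cell into $L^2(\Omega)$. For large $C_2$ it follows that
$$
\|(\Delta+\lambda')(\chi p)\|\le(s/4+C\sqrt\lambda)\|\chi p\|<(s/2)\|\chi p\| .
$$
Hence $\chi p$ cannot be orthogonal to all eigenfunctions with $|\lambda_j-\lambda'|<s/2$. The number of these eigenfunctions is thus at least the number of admissible frequencies. The frequencies are the lattice points in a shell of thickness at least $cs/\sqrt\lambda$, which is large compared with the lattice spacing. There are therefore at least $cs\lambda^{d/2-1}$ of them. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron. There are $c_0\in(0,1]$ and $c_1,C>0$, depending only on $\Omega$ and $\sigma$, such that for every $\sigma$-mesh the set*
$$
\mathcal B_h=\Big\{1\le k\le c_0N_h:\ \bar\lambda_{k,h}>\frac{\lambda_k}{1+c_1h^2\lambda_k}\Big\}
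$$
*satisfies*
$$
\sum_{k\in\mathcal B_h}k^{-(d-1)/d}\le C,\qquad\mathcal B_h\subset[1,CN_h^{2/3}] . \tag{4.1}
$$

*Proof.* A resolved index $k$ belongs to $\mathcal B_h$ exactly when $\bar\mu_{k,h}<\mu_k+c_1h^2$. For integers $\kappa$, let
$$
I_\kappa=\{k\le c_0N_h:\ \kappa\le\sqrt{\lambda_k}<\kappa+1\}.
$$
If $I_\kappa$ is nonempty, then $h\kappa\le Cc_0^{1/d}$. Every smallness condition on $h\kappa$ can therefore be met by choosing $c_0$ last. We consider only $\kappa\ge\kappa_0$, for a constant $\kappa_0\ge4$ fixed below. The remaining indices are bounded by a constant and affect only $C$ in (4.1).

Let $k\in I_\kappa$ and $\mu_k-c_1h^2\le\mu\le\mu_k$. Then $\frac12\kappa^{-2}\le\mu\le\kappa^{-2}$. For $u_j\in U(\mu)$ we have
$$
|\lambda_j-\lambda_k|=\lambda_j\lambda_k|\mu_j-\mu_k|\le4Lh^2\kappa^4.
$$
Hence
$$
U(\mu)\subset W(\kappa,w)\qquad\text{whenever }w\ge3+4Lh^2\kappa^3 . \tag{4.2}
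$$
Put $C_3=\max(1,C_2/c_1)$, $w_0=3+4LC_3$ and $\kappa_0=\max(4,w_0/c_3)$. We distinguish two ranges.

*Case 1: $h^2\kappa^3\ge C_3$.* For $k\in I_\kappa$, take $\mu=\mu_k-c_1h^2$ and $w=(3+4L)h^2\kappa^3$. This $w$ is at most $c_3\kappa$ when $h\kappa$ is small. Since $1/\mu\ge\lambda_k+c_1h^2\lambda_k^2$, Lemma 4.2 gives
$$
\nu(\mu)\ge k+ch^2\kappa^{d+2}.
$$
By (3.5) and (3.6),
$$
m(\mu)\le Cw^2\kappa^{d-2}\le C(h\kappa)^2\,h^2\kappa^{d+2}.
$$
For small $h\kappa$, Lemma 4.1 thus gives $\nu_h(\mu_k+c_1h^2)\ge k$, so $k\notin\mathcal B_h$. Since $k\asymp\kappa^d$ and $N_h\asymp h^{-d}$, this proves the second assertion in (4.1).

*Case 2: $h^2\kappa^3<C_3$.* Use the single operator $G$ on $W(\kappa,w_0)$. Assign to each $k\in I_\kappa$ the grid point $\mu\in c_1h^2\mathbb Z$ for which $\mu\le\mu_k<\mu+c_1h^2$. Then $k\le\nu(\mu)$. If $k\le\nu(\mu)-m(\mu)$, then (4.2) and Lemma 4.1 give
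$$
\bar\mu_{k,h}\ge\mu+2c_1h^2>\mu_k+c_1h^2 .
$$
Hence at most $m(\mu)$ exceptional indices are assigned to $\mu$.

Each $u_j$ belongs to at most $L/c_1+1$ of the spaces $U(\mu)$ with $\mu$ on the grid. Summing squared matrix entries in the basis $\{u_j\}$, we obtain
$$
\#(\mathcal B_h\cap I_\kappa)\le\sum_\mu m(\mu)\le C\|G\|_{HS}^2\le C\kappa^{d-2}\Theta_{w_0}(\kappa), \tag{4.3}
$$
where the sum runs over the assigned grid points. Finally, $k^{(d-1)/d}\asymp\kappa^{d-1}$ on $I_\kappa$. The first assertion in (4.1) now follows from (4.3) and (3.6). ∎

**Corollary 4.1.** *Under the conditions of Theorem 4.1, for every $J\le c_0N_h$, all but at most $C\min(J,N_h^{2/3})^{1-1/d}$ of the indices $k\le J$ satisfy*
$$
\lambda_k-\bar\lambda_{k,h}\ge ch^2\lambda_k^2 .
$$

*Proof.* Use (4.1), together with $h^2\lambda_k\le C$ for $k\le c_0N_h$. ∎

**Remark 4.1.** On a convex domain, the standard CR estimate $\|(T-T_h)f\|\le Ch^2\|f\|$ (see [4]) gives $|\bar\mu_{k,h}-\mu_k|\le Ch^2$. For resolved indices outside $\mathcal B_h$ we then have $\lambda_k-\bar\lambda_{k,h}\asymp h^2\lambda_k^2$, so the margin has the right order.

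We turn to structured meshes. The Kuhn triangulation divides each cube of a grid into the $d!$ simplices that share its main diagonal. Every simplex of a fixed mesh $\mathcal T_0$ is an affine image of $\{1\ge x_1\ge\dots\ge x_d\ge0\}$. The **$n$-th uniform refinement** of $\mathcal T_0$ subdivides it by the image of the Kuhn triangulation of width $1/n$. With a global ordering of the vertices, this gives conforming $\sigma$-meshes with $h$ proportional to $1/n$ and $\sigma$ independent of $n$ [2]. For $d=2$ and $n$ a power of two, it is the usual regular refinement.

**Theorem 4.2.** *Let $\mathcal B_h$ be as in Theorem 4.1.*

*(a) For every mesh $\mathcal T_0$ there is $k_0$ such that $\mathcal B_h\subset[1,k_0]$ for all its uniform refinements.*

*(b) Let $d=2$. There is $h_0=h_0(\Omega,\sigma)>0$ such that $\mathcal B_h=\emptyset$ for every $\sigma$-mesh with $h\le h_0$ whose triangles all have the same sum of squared edge lengths.*

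*Proof.* (a) Only Case 2 in the proof of Theorem 4.1 has to be considered. There $w=w_0$, so the cubes $B_\alpha$ and the shell parameter $b$ are fixed. We show that the operator norms $\|G_{Y_\alpha}\|$ tend to zero as $\kappa\to\infty$, uniformly over the refinements with $h\kappa\le1$. By (3.7), this gives $\|G\|\le c_2/2$ for large $\kappa$. All $m(\mu)$ then vanish, and (4.3) proves the claim.

Each $Y_\alpha$ is a finite sum of terms $\mathbf 1_PM$. Here $P$ is the intersection of $B_\alpha$ with a simplex of $\mathcal T_0$. The matrix function $M$ is uniformly bounded, and it is periodic with respect to a lattice generated by vectors of length at most $h$.

Fix a real Schwartz function $\phi$ with integral one and Fourier support in the unit ball, and put
$$
\psi=\mathbf 1_P*\big(\kappa^{3d/4}\phi(\kappa^{3/4}\,\cdot)\big).
$$
Then $|\psi|\le C$ and $|\nabla\psi|\le C\kappa^{3/4}$. Moreover, $\psi-\mathbf 1_P\to0$ uniformly outside the slabs of half-width $\kappa^{-2/3}$ around the hyperplanes bounding $P$.

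Let $v=\mathsf Pv$. Every line meets $\mathcal S$ in a set of length at most $C\sqrt{b\kappa}$. By the Cauchy–Schwarz inequality in the normal frequency, the integral of $|D^2v|^2$ over any hyperplane is at most $C\sqrt{b\kappa}\,\|D^2v\|^2$. Its integral over the slabs is therefore at most $C\kappa^{-1/6}\kappa^4\|v\|^2$. Replacing $\mathbf 1_P$ by $\psi$ thus changes $\int\mathbf 1_P\mathcal N_M(D^2v)$ by $o(1)\kappa^4\|v\|^2$.

The functions $\psi\,\partial_{ij}v\,\partial_{lm}v$ have Fourier support in $\{|\zeta|\le4\kappa\}$. All nonzero frequencies of $M$ have modulus at least $2\pi/h>4\kappa$. We may therefore replace $M$ by its mean $M_0$ without changing the integral. Finally, with summation over $l$,
$$
\Delta v\,\partial_{ij}v-\partial_{il}v\,\partial_{lj}v=\partial_l(\partial_lv\,\partial_{ij}v)-\partial_i(\partial_lv\,\partial_{lj}v).
$$
Integration by parts gives $|\int\psi\,\mathcal N_{M_0}(D^2v)|\le C\kappa^{3/4}\kappa^3\|v\|^2$. This proves (a).

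(b) On each triangle, $36h^2\operatorname{tr}Y$ is the sum of the squared edge lengths, so $\operatorname{tr}Y$ is constant. Since $\mathcal N_Y(\mathsf H)=\operatorname{tr}Y\det\mathsf H$, we may replace $Y$ by the constant matrix $\frac12(\operatorname{tr}Y)I$ in (3.7). The argument for (a), with any fixed division of $\Omega$ into triangles, gives $\mathcal B_h\subset[1,k_0]$ with $k_0=k_0(\Omega,\sigma)$.

Fix $\kappa$ with $u_1,\dots,u_{k_0}\in E_\kappa$, and use (2.6) with a new parameter $\delta'$ in place of $\delta$. In two dimensions,
$$
\operatorname{tr}(Y(\mathsf H^0)^2)=\tfrac12|\mathsf H^0|^2\operatorname{tr}Y,\qquad\tfrac12|\mathsf H^0|^2=\tfrac12|\mathsf H|^2-\tfrac14f^2,
$$
where $|\cdot|$ is the Frobenius norm. On a polygon, $\|D^2u\|=\|\Delta u\|$ for $u\in H^2(\Omega)\cap H_0^1(\Omega)$ [7, §4.3.1]. As $\delta'\downarrow0$, the integral $\frac12\int_{\Omega_{\delta'/\kappa}}|\mathsf H^0|^2$ therefore increases to $\frac14\|f\|^2$ if $u\in H^2(\Omega)$, and to infinity otherwise.

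By monotonicity and compactness of the unit sphere of $E_\kappa$, a single $\delta'$ gives
$$
\frac{1+\gamma}2\int_{\Omega_{\delta'/\kappa}}|\mathsf H^0|^2\ge\frac{1+\gamma/2}4\|f\|^2\qquad\forall f\in E_\kappa .
$$
Since $\gamma\operatorname{tr}Y\ge12c_2$, (2.6) yields
$$
\mathcal D_h(f)\ge h^2\big(\tfrac32c_2-Ch\big)\|f\|^2\ge c_1h^2\|f\|^2
$$
on $E_\kappa$ for small $h$. The max-min principle gives $\bar\mu_{k,h}\ge\mu_k+c_1h^2$ for all $k\le k_0$. ∎

Finally, consider the augmented subspace method [8, Algorithm 1] for the first $k$ eigenpairs. Let $W_H\subset V_h$ be a conforming coarse space. Given $(\lambda_{i,h}^{(\ell)},u_{i,h}^{(\ell)})$, $i\le k$, the next iterates are the first $k$ Ritz pairs in
$$
W_H+\operatorname{span}\{T_hu_{1,h}^{(\ell)},\dots,T_hu_{k,h}^{(\ell)}\}.
$$
The iterates with $\ell=1$ are also Ritz pairs. Let $F_{k,h}^{(\ell)}$ be the $a_h$-orthogonal projection onto $\operatorname{span}\{u_{i,h}^{(\ell)}:i\le k\}$. As in [8], we measure the algebraic error through this projection:
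$$
\tau_\ell=\max_{j\le k}\|\bar u_{j,h}-F_{k,h}^{(\ell)}\bar u_{j,h}\|_{a,h}.
$$

**Corollary 4.2.** *There is $c_4>0$ such that, on every $\sigma$-mesh, the conditions $k\le c_0N_h$ and $\tau_\ell\le c_4hk^{1/d-1/2}$ imply*
$$
\lambda_{i,h}^{(\ell)}\le\frac{\lambda_i}{1+\frac12c_1h^2\lambda_i}<\lambda_i\qquad\text{for all }i\le k\text{ with }i\notin\mathcal B_h .
$$

*Proof.* We use a known inequality for Ritz values (see [12]) and include its short proof. Work in $(V_h,a_h)$, and write $F=F_{k,h}^{(\ell)}$. Let $P_i$ be the orthogonal projection onto $\operatorname{span}\{\bar u_{j,h}:j\le i\}$. Then
$$
FT_hF\ge\bar\mu_{i,h}FP_iF,\qquad P_iFP_i\ge(1-i\tau_\ell^2)P_i.
$$
The operators $FP_iF$ and $P_iFP_i$ have the same nonzero eigenvalues. Hence $1/\lambda_{i,h}^{(\ell)}\ge(1-i\tau_\ell^2)\bar\mu_{i,h}$.

The hypothesis gives $i\tau_\ell^2\le c_4^2h^2i^{2/d}\le Cc_4^2h^2\lambda_i$, and we know that $h^2\lambda_i\le C$. For $i\notin\mathcal B_h$ and small $c_4$, we conclude that
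$$
1/\lambda_{i,h}^{(\ell)}\ge(1-Cc_4^2h^2\lambda_i)(\mu_i+c_1h^2)\ge\mu_i+\tfrac12c_1h^2 .
$$
∎

**Remark 4.2.** Let $d=2$, and suppose that $\tau_{\ell+1}\le\varrho\tau_\ell$ with $\varrho<1$. Since $\tau_1\le1$, Corollary 4.2 applies as soon as $\ell\ge1+\log(c_4h)/\log\varrho$. On convex domains, [8, Theorem 3.1] gives $\varrho=O(H^2)$, with a constant depending on the eigenvalues and their gaps. The gaps thus enter only the number of iterations. Together with Theorem 4.2(b), this accounts for the lower bounds observed in [8] on uniform meshes of the square, for sufficiently small $h$.

## 5 Examples showing sharpness

The following meshes have coarse layers that follow the crests of a family of eigenfunctions.

**Theorem 5.1.** *Let $\Omega=(0,1)^d$, $d\in\{2,3\}$. There are $\sigma,c,C>0$, depending only on $d$, with the following property. For every integer $m\ge1$ there is a mesh whose uniform refinements are $\sigma$-meshes and which, after sufficient refinement, gives*
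$$
\#\{k\in[cm^d,Cm^d]:\ \bar\lambda_{k,h}>\lambda_k\}\ge cm^{d-1}.
$$
*Consequently, the exponent $(d-1)/d$ in Theorem 4.1 and Corollary 4.1 cannot be lowered. Also, $k_0$ in Theorem 4.2(a) cannot be chosen to depend only on $\Omega$ and $\sigma$.*

*Proof.* In this proof, $c$ and $C$ depend only on $d$. Let $1/\theta$ be a large odd integer, to be fixed below. Define the layers
$$
\mathcal L=\Big\{x\in\Omega:\ \Big|x_1-\frac{j+1/2}m\Big|<\frac\theta{2m}\text{ for some integer }j\Big\}.
$$
They have total measure $\theta$.

Put $a=\theta/(mn)$. Take the tensor grid with width $h_1=a$ in the layers and $h_1=\theta a$ elsewhere, and with widths $h_j=\theta a$ for $j\ge2$. Divide every box into Kuhn simplices. With $h=\sqrt d\,a$, this is a $\sigma$-mesh whose $\sigma$ depends only on $d$ and $\theta$. It is the $n$-th uniform refinement of the mesh with $n=1$.

Let $U$ be the span of the eigenfunctions
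$$
\sin(m\pi x_1)\prod_{j=2}^d\sin(m_j\pi x_j),\qquad m\le m_j\le(1+\theta)m .
$$
Then $\dim U\ge(\theta m)^{d-1}$. The corresponding eigenvalues have indices in $[cm^d,Cm^d]$. We show that $\mathcal D_h$ is negative definite on $U$.

Let $\Pi_{RT}$ be the Raviart–Thomas interpolation, and let $\mathbf e_i$ be the coordinate vectors. On each element, every constant matrix $S$ satisfies
$$
|Sx-\Pi_{RT}(Sx)|\le C\Big(a\sum_i|S_{ii}|+\sum_{i\ne j}h_j|S_{ij}|\Big). \tag{5.1}
$$
For the field $x_i\mathbf e_i$, this follows by diagonal scaling to the unit cube, which preserves the field and commutes with $\Pi_{RT}$. For $i\ne j$, the field $x_j\mathbf e_i$ is divergence-free, so its interpolant is constant. The simplex has an edge parallel to $\mathbf e_i$, and the fluxes through the $d-1$ faces containing this edge vanish. The interpolant is therefore $\mathbf e_i$ times a face mean of $x_j$, and the error is at most $h_j$. This proves (5.1).

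Now let $f\in U$, $u=Tf$ and $S=(D^2u)^0$. By orthogonality of the trigonometric factors, the following bounds hold in $L^2$ of each slice $x_1=\text{const}$:

- Every entry of $S$ has norm at most $C\|f\|$.
- The diagonal entries have norm at most $C\theta\|f\|$, because $|m_j^2-m^2|\le3\theta m^2$.
- In the layers, the entries $S_{i1}$ with $i\ne1$ have norm at most $C\theta\|f\|$, because $|\cos(m\pi x_1)|\le\pi\theta/2$ there.

The operator $\Pi_{RT}$ reproduces constants and the field $x$, and $\operatorname{div}\Pi_{RT}\nabla u=-\Pi_0f$. Freeze the Hessian on each element and use (2.1) and (5.1). This gives
$$
X(f)^2\le\|\nabla u-\Pi_{RT}\nabla u\|^2\le\big(C\theta^2+o(1)\big)a^2\|f\|^2,
$$
where $o(1)\to0$ as $n\to\infty$ with $m$ and $\theta$ fixed.

In the layers we have $h^2\operatorname{tr}Y\ge ca^2$, and $\|f\|_{\mathcal L}^2\ge c\theta\|f\|^2$. Lemma 2.1 with $t=Cmh$ therefore gives
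$$
\mathcal D_h(f)\le\big(C\theta^2-c\theta+o(1)\big)a^2\|f\|^2 .
$$
Fix $\theta$ small, independently of $m$. Then $\mathcal D_h(f)\le-ch^2\|f\|^2$ on $U$ for all large $n$.

Since $\Omega$ is convex, $\|T_h-T\|=O(h^2)$. Let $\mu$ be a fixed eigenvalue of $T$ with eigenspace $E$. By first-order perturbation theory for an isolated eigenvalue, the numbers $\bar\mu_{k,h}-\mu$ with $\mu_k=\mu$ agree, up to $O(h^4)$, with the eigenvalues of the form $\mathcal D_h$ on $E$. For large $n$, at least $\dim(U\cap E)$ of them are negative. The space $U$ is the direct sum of finitely many such intersections, which completes the proof. ∎

**Remark 5.1.** Some restriction $k\le c_0N_h$ is necessary. On the unit cube, take the Kuhn mesh with widths $h_1=\theta a$ and $h_j=a$ for $j\ge2$. The CR basis functions of the faces normal to $\mathbf e_1$ have supports with disjoint interiors, and their Rayleigh quotients are at least $c(\theta a)^{-2}$. They form a fixed proportion of all basis functions. On the other hand, $\lambda_{N_h}\le C\theta^{-2/d}a^{-2}$. Here $c$ and $C$ depend only on $d$. For small fixed $\theta$, a fixed proportion of the discrete eigenvalues therefore exceed their exact counterparts.

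## 6 Concluding remarks

For the Dirichlet Laplacian on shape-regular quasi-uniform meshes in two and three dimensions, the CR element gives lower bounds throughout the resolved spectrum, apart from a sparse set of indices. The worst-case number of exceptions among the first $J$ resolved eigenvalues has order $J^{1-1/d}$. Under uniform refinement of a fixed mesh only finitely many indices can be exceptional, and the margin is large enough to carry over to sufficiently accurate augmented subspace iterates.

We have not shown that the threshold $N_h^{2/3}$ in (4.1) is optimal. Explicit constants, and an extension to strongly graded meshes, also remain open.
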